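# Can Gaussian Sketching Reach the Square-Root-Trace Rate with an Arbitrary Regularizer?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of $f+\varphi$ from sketched gradients, where $f$ is $\mu$-strongly convex and smooth with respect to an unknown matrix $\mathbf M$. The GSGD method of Wang et al. (2024) needs $\mathcal O(\frac{\operatorname{tr}(\mathbf M)}{\mu}\log\frac1\varepsilon)$ directional derivatives when $\varphi=0$, and $\mathcal O(\frac{d\|\mathbf M\|}{\mu}\log\frac1\varepsilon)$ for a general $\varphi$. We propose a multilevel Gaussian sketching method that needs

$$\left(\frac{\operatorname{tr}(\mathbf M^{1/2})}{\sqrt\mu}\right)^{1+o(1)}\log\frac1\varepsilon$$

directional derivatives for every closed convex regularizer, separable or not. Up to the $o(1)$ term, this is the rate of accelerated coordinate descent with importance sampling, run without a regularizer in the eigenbasis of $\mathbf M$. Our method uses neither that basis nor any entry of $\mathbf M$. The exponent one is optimal. The result concerns query complexity: computations with the known regularizer are not charged.

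## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}F(x)\overset{def}{=}f(x)+\varphi(x),\tag{1}$$

where $f$ is $\mu$-strongly convex and $\mathbf M$-smooth, and $\varphi$ is a known convex function. A gradient sketching method learns about $f$ through *queries*, each of which returns one number $u^\top\nabla f(x)$.

Wang et al. (2024) showed that Gaussian directions can replace importance sampling. For $\varphi=0$, their main result (Theorem 4.3) gives the complexity $\mathcal O(\frac{\operatorname{tr}(\mathbf M)}\mu\log\frac1\varepsilon)$ without access to the diagonal of $\mathbf M$.

This result has two limitations. First, it is not accelerated. If $\mathbf M$ were known, accelerated coordinate descent in its eigenbasis would replace $\operatorname{tr}(\mathbf M)/\mu$ by $\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$. Second, the benefit of a decaying spectrum is lost once a general regularizer is present. Their Theorem 4.9 then gives $dL/\mu$, where $L=\|\mathbf M\|$.

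This leads to our question: can a sketching method approach the rate $\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$ when $\mathbf M$ is unknown and $\varphi$ is arbitrary? We show that it can.

### 1.1. Literature Review

We omit the factor $\log\frac1\varepsilon$ in this review.

For $\varphi=0$, Nesterov & Spokoiny (2017) accelerate Gaussian directional search and obtain $d\sqrt{L/\mu}$. Allen-Zhu et al. (2016) obtain $\sum_i\sqrt{\mathbf M_{ii}/\mu}$ by importance sampling, which requires the diagonal of $\mathbf M$. Omiya et al. (2026) obtain $\sqrt{d\operatorname{tr}(\mathbf M)/\mu}$ with Gaussian sketches. Omiya et al. (2027) recover the non-accelerated trace rate without any smoothness information. Yue et al. (2023) state the rate $\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$, up to logarithms, for unconstrained quadratics. Their extension beyond quadratics assumes a Lipschitz Hessian. None of these bounds covers a general nonseparable regularizer.

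For nonseparable regularizers, SEGA (Hanzely et al., 2018) and GSGD converge linearly by sketching the difference between the gradient and a running estimate. Without importance sampling, their complexity is $dL/\mu$. ASVRCD (Hanzely et al., 2020) accelerates this to $d\sqrt{L/\mu}$. On the other side, Dorn et al. (2026) prove the lower bound $\Omega(d\min\{d,\sqrt{L/\mu}\})$ for randomized methods that use function values.

Our construction borrows several ideas.

- Sketching differences of gradients comes from SEGA.
- Recursion over sketches of decreasing size is used for linear systems by Dereziński et al. (2024) and Dereziński & Sidford (2025).
- Each level of our recursion combines a contracting proximal step (Doikov & Nesterov, 2020) with an accelerated step of the type of Auslender & Teboulle (2006).
- We use Gaussian smoothing of objectives (Duchi et al., 2012) and of support functions (Abernethy et al., 2014), and a functional form of the entropic barrier (Bubeck & Eldan, 2015).
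- Our preconditioner comes from the mean-width and mean-gauge estimates of Milman (2015) and Bizeul & Klartag (2025).

Our contributions are as follows.

- We propose MGS (Multilevel Gaussian Sketching). It solves (1) with $N^{1+o(1)}\log\frac1\varepsilon$ queries for every closed convex $\varphi$, where $N=\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$. To our knowledge, no earlier method has this dependence for nonseparable regularizers and unknown $\mathbf M$.
- If $\varphi$ confines the problem to an affine subspace, only the restriction of $\mathbf M$ to that subspace matters.
- We deduce from Dorn et al. (2026) that the bound is optimal up to $N^{o(1)}$ for a wide range of spectra. For these spectra, an arbitrary regularizer raises the query complexity by at most a subpolynomial factor.

## 2. Notation and Assumptions

For a matrix $\mathbf C\succ0$ we write $\|x\|_{\mathbf C}^2=\langle\mathbf Cx,x\rangle$. The letter $u$ denotes a standard Gaussian vector. For a closed convex function $h$ with conjugate $h^*$, the Fenchel–Young gap is

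$$[h](a,y)\overset{def}{=}h(a)+h^*(y)-\langle a,y\rangle\ge0 .$$

Hessians of functions with a Lipschitz gradient exist almost everywhere, and inequalities about them are meant in that sense.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, $\mu$-strongly convex and $\mathbf M$-smooth. That is, for all $x,y$,

$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|_{\mathbf M}^2 .$$

**Assumption 2.2.** The function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Let $\mathbf W$ be the orthogonal projection onto the subspace parallel to the affine hull of $\operatorname{dom}\varphi$. The algorithm knows $\varphi$, $\mu$, a point $x_0\in\operatorname{dom}\varphi$, and a number

$$N\ge\operatorname{tr}\big((\mathbf{WMW})^{1/2}\big)/\sqrt\mu .$$

The value $N=\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$ is always admissible. Only queries are counted. All other operations, including integrals and convex programs built from $\varphi$, are exact and free.

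We restrict the problem to the affine hull of $\operatorname{dom}\varphi$, so we may assume that $\mathbf W=\mathbf I$ and that $\operatorname{dom}\varphi$ has interior points. Then $d\le N$ and $L\le N^2\mu$. Since $N$ is only an upper bound, we also assume that it exceeds a sufficiently large absolute constant. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$.

Let $K$ be a convex body with $0$ in its interior. Its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$, which need not be symmetric. Its support function is $\sigma_K(y)=\max_{x\in K}\langle x,y\rangle$.

**Definition 2.3.** The body $K$ is *$\beta$-balanced* if some $\mathbf\Sigma\succ0$ satisfies

$$\mathbb E\|\mathbf\Sigma^{1/2}u\|_K\le1,\qquad \mathbb E\,\sigma_K(\mathbf\Sigma^{-1/2}u)\le\beta d .$$

This property is invariant under invertible linear maps. If $K$ is $\beta$-balanced and $K\subseteq K'\subseteq tK$, then $K'$ is $t\beta$-balanced.

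**Proposition 2.4** (Bizeul & Klartag, 2025; Milman, 2015). *There is an absolute constant $C$ such that every convex body in $\mathbb R^d$ with barycenter $0$ is $\alpha$-balanced, where $\alpha=C\ln^C(d+2)$.*

This is the polylogarithmic $MM^*$ estimate in isotropic position, for bodies that need not be symmetric. The matrix $\mathbf\Sigma$ is a multiple of the covariance of the body. We fix $\beta=74\alpha$ and $\delta=1/20$.

## 3. The Multilevel Gaussian Sketching Algorithm

We first define the algorithm and then explain where its savings come from.

### 3.1. Algorithm Description

**Localizations.** For $c\in\operatorname{dom}\varphi$, define the lower model

$$\psi_c(x)=\varphi(x)-\varphi(c)+\langle\nabla f(c),x-c\rangle+\tfrac\mu2\|x-c\|^2\le F(x)-F(c).$$

It is known after $d$ queries. A triple $(c,K,\Delta)$ is a *localization* if

- $K$ is a convex body that contains $x^*$ and has $c$ in its interior;
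- $K-c$ is $\beta$-balanced;
- $|\psi_c|\le\Delta$ on $K$.

A localization certifies that $F(c)-F^*\le\Delta$. Each stage of MGS halves $\Delta$.

To describe a stage, we translate and rescale so that $c=0$ and $\Delta=\mu=1$. Then $\operatorname{tr}(\mathbf M^{1/2})\le N$. We write $\psi=\psi_c$ and

$$f_0(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle-\tfrac12\|x\|^2 .$$

Thus $F=F(0)+f_0+\psi$, and $f_0$ is convex, $\mathbf M$-smooth and minimized at $0$. With $\mathbf\Sigma$ from Definition 2.3, we set

$$\mathbf Q=\big(\mathbf I+(d\mathbf\Sigma)^{-1}\big)^{-1},\qquad S=\operatorname{conv}(K\cup-K),\qquad\omega=2(\beta+4)\sqrt d .$$

**A smooth surrogate.** We extend $\psi$ from a shrunken copy of $K$, smooth it, and pass to its entropic version. With $T=\delta/d$, let

$$\begin{aligned}
\psi^{(1)}(x)&=\min_{x'\in K}\big\{(1-\delta)\psi(x')+6\|x-(1-\delta)x'\|_K\big\},\\
\psi^{(2)}(x)&=\mathbb E\,\psi^{(1)}\Big(x+\tfrac{\delta}{6\sqrt d}\mathbf Q^{1/2}u\Big),\\
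B(x)&=\sup_y\Big\{\langle y,x\rangle-T\ln\int e^{(\langle y,x'\rangle-\psi^{(2)}(x'))/T}dx'\Big\}.
\end{aligned}\tag{2}$$

The surrogate is $g=f_0+B$. A directional derivative of $g$ costs one query. The goal of the stage is to find a point $a$ with $\sigma_S(\nabla g(a))\le\delta$.

**Levels.** Put $\ell=\ln N$ and

$$\gamma=e^{-\sqrt{\ell\ln\ell}},\qquad\rho=\ell^2,\qquad m_j=\rho^3(N+\omega^2)(16\gamma)^j,\qquad\kappa=m_0^2 .$$

Let $J$ be the least integer with $m_J\le\gamma^3$. Since $m_0=N\ell^{\mathcal O(1)}$, we have $J=\mathcal O(\sqrt{\ell/\ln\ell})$. Since $N$ is large, $\gamma\le1/32$ and $\rho\ge720J$. Define

$$\theta_j=\rho\gamma^j,\qquad\mathbf P_j=16^j\theta_j^2(\mathbf I+\gamma^j\mathbf Q^{-1})^{-1},\qquad n_j=\lceil m_j\gamma^{-10}\rceil,\qquad\tau=\Big\lceil\tfrac2\gamma\ln(8\kappa^3\gamma^{-5})\Big\rceil .$$

For $0\le b\le J-2$, let $\mathbf\Pi_b$ be the spectral projection of $\mathbf Q$ for the interval $(\gamma^{b+1},\gamma^b]$. Let $\mathbf\Pi_{J-1}$ be the one for $(0,\gamma^{J-1}]$. These projections sum to $\mathbf I$. Each spectral band carries a smoothed support function:

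$$\phi_b(s)=\max_{x\in\mathbf\Pi_bS}\big\{\langle s,x\rangle-\tfrac12\|x\|^2\big\},\qquad\Phi_b(s)=\mathbb E\,\phi_b\big(s+\omega^{-1}\mathbf Q^{-1/2}u\big).\tag{3}$$

We put $\Psi_j=\sum_{b=j}^{J-1}\Phi_b$, so that $\Psi_J=0$.

**Sketches.** A vector is *explicit* if the algorithm knows its coordinates. It is *implicit* if it is stored as an explicit vector plus a known linear combination of gradients $\nabla g(a_i)$ at explicit points. For independent standard Gaussian vectors $u_i$, let

$$\operatorname{Sk}_j(v;\mathbf C)=\frac1{n_j}\sum_{i=1}^{n_j}\mathbf C^{1/2}u_iu_i^\top\mathbf C^{-1/2}v .\tag{4}$$

Suppose that $v$ is a known matrix times an implicit vector involving $r$ points. Then the explicit vector (4) costs at most $rn_j$ queries. Every sketch uses fresh randomness.

---

**Algorithm 1** MGS: Multilevel Gaussian Sketching

**Initialize:** Let $\Delta'=-\min\psi_{x_0}$. If $\Delta'=0$, return $x_0$. Otherwise let $K_0=\{\psi_{x_0}\le0\}$, let $c_0$ be its barycenter, and let $\Delta_0=8N^2\Delta'$.

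**For** $k=0,1,\dots$:

1. Normalize $(c_k,K_k,\Delta_k)$ and form the objects above. Set $y=z=0$.
2. Set $(y,z)\leftarrow\mathrm{Level}_0(\rho z-\mathbf P_0y,\ y,\ -\rho y,\ z)$, and make $y$ explicit with $d$ queries.
3. Set $a=\rho z-\mathbf P_0y$ and read $\nabla g(a)$. If $\sigma_S(\nabla g(a))>\delta$, go to step 2.
4. Let $K^+=\{x\in K:\psi(x)\le\psi^{(2)}(a)+\langle\nabla B(a),x-a\rangle+2\delta\}$. Let $(c_{k+1},K_{k+1},\Delta_{k+1})$ be $(a,K^+,\frac12)$ in the original coordinates.

---

**Algorithm 2** $\mathrm{Level}_j(a,y,s,z)$, with $a,s,z$ explicit and $y$ implicit

**If** $j=J$, return $(\nabla g(a),0)$.

**Initialize:** $(y_0,z_0)=(y,z)$, $q=0$, $\mathbf D=\mathbf P_j-\mathbf P_{j+1}$.

**Repeat** $\tau$ times:

1. $p=\nabla\Phi_j(s)$ and $\tilde a=a-\operatorname{Sk}_j(\gamma\mathbf Dq;\mathbf P_j)$.
2. $(y^c,z^c)=\mathrm{Level}_{j+1}\big(\tilde a+\theta_{j+1}(p-\mathbf\Pi_jz),\ y,\ s,\ z-\mathbf\Pi_jz\big)$.
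3. $v=\gamma(y^c-y)$ and $s^+=s-\operatorname{Sk}_j(\theta_jv;\theta_j^2\mathbf P_j^{-1})$.
4. $\bar z=z^c+\nabla\Phi_j(s^+)$ and $a^+=\tilde a+\theta_{j+1}(\bar z-z)-\operatorname{Sk}_j\big((\gamma\mathbf D+\mathbf P_{j+1})v;\mathbf P_j\big)$.
5. $(a,y,s,z,q)\leftarrow\big(a^+,\ y+v,\ s^+,\ z+\gamma(\bar z-z),\ (1-\gamma)(q+v)\big)$.

**Return** $(1-\gamma^3)\,(\nabla g(a),z)+\gamma^3(y_0,z_0)$.

---

The first component returned by Algorithm 2 is implicit. It involves only one more point than the input $y_0$.

### 3.2. Gaussian Sketching View

This subsection gives intuition only.

A sketch with $n\ll d$ directions has a large Euclidean error. Its expected effect on a convex function, however, depends only on the trace of the Hessian. GSGD applies this fact to $f$. We apply it to the Moreau envelopes

$$G_j(a)=\min_v\big\{g(a+v)+\tfrac12\|v\|^2_{\mathbf P_j^{-1}}\big\},$$

which appear only in the analysis. The relevant trace at level $j$ is about $\gamma^jN$, and that level is visited about $\gamma^{-j}$ times. Hence every level costs about $N$ queries.

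The regularizer adds curvature in two places. The function $B$ adds it on the primal side, and the functions $\Phi_b$ add it on the dual side. Balancedness bounds both traces in the single metric $\mathbf Q$. The choice $\mathbf P_j\approx\min\{\gamma^j\mathbf Q,\gamma^{2j}\mathbf I\}$ makes both of them decay like $\gamma^j$, at the same speed as the contribution of $f$.

## 4. Main Theoretical Results

We state four lemmas and then the main theorem. The first lemma shows that a small surrogate gradient completes a stage.

**Lemma 4.1.** *If $\sigma_S(\nabla g(a))\le\delta$, then $a\in K$ and $(a,K^+,\frac12)$ is a localization.*

The second lemma collects the curvature bounds.

**Lemma 4.2.** *For all indices for which the terms are defined,*

$$16\gamma^2\mathbf P_j\preceq\mathbf P_{j+1}\preceq\tfrac12\mathbf P_j,\qquad\nabla^2g\preceq\kappa\mathbf P_0^{-1},\tag{5}$$

$$\operatorname{tr}(\mathbf P_j\nabla^2G_j)\le m_j,\qquad\theta_j^2\operatorname{tr}(\mathbf P_j^{-1}\nabla^2\Psi_j)\le m_j,\tag{6}$$

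$$\theta_{j+1}^2\nabla^2\Phi_j\preceq\tfrac18\mathbf P_{j+1}.\tag{7}$$

*Moreover, $\Psi_0$ is even, $\Psi_0(0)\le J$, and $\Psi_0\ge\sigma_S-6J$. Every $x\in S$ satisfies $\|x\|^2_{\mathbf P_0^{-1}}\le\kappa$.*

An input $(a,y,s,z)$ of $\mathrm{Level}_j$ defines the duality gap

$$V(y',z')=[G_j]\big(a+\mathbf P_jy+\theta_j(z'-z),\,y'\big)+[\Psi_j]\big(s-\theta_j(y'-y),\,z'\big).\tag{8}$$

We call $\mathrm{Level}_j$ *contractive* if, for every input with $V(y,z)<\infty$, its output satisfies

$$\mathbb E\,V(y_{\rm out},z_{\rm out})\le\gamma^2V(y,z).$$

**Lemma 4.3.** *Let $j<J$, and suppose that $\mathrm{Level}_{j+1}$ is contractive. Define the Lyapunov function*

$$\Upsilon\overset{def}{=}[G_{j+1}](a+\mathbf P_{j+1}y,y)+[\Psi_j](s,z)+\tfrac12\|q\|_{\mathbf D}^2 .$$

*From any state with $\Upsilon<\infty$, one pass through the loop of $\mathrm{Level}_j$ gives*

$$\mathbb E\,\Upsilon^+\le(1-\gamma/2)\Upsilon,\qquad\mathbb E\|v\|_{\mathbf P_j}^2\le\Upsilon .$$

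**Lemma 4.4.** *$\mathrm{Level}_j$ is contractive for every $0\le j\le J$.*

These lemmas yield the following theorem.

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold. Then Algorithm 1 either returns $x_0=x^*$, or almost surely produces points $c_k\in\operatorname{dom}\varphi$ with*

$$F(c_k)-F^*\le8N^4\,2^{-k}\big(F(x_0)-F^*\big)\qquad\text{for all }k\ge0 .$$

*The initialization uses $d$ queries. Conditionally on the past, the expected number of queries in each stage is at most*

$$N\exp\Big(\mathcal O\big(\sqrt{\ln N\,\ln\ln N}\big)\Big),$$

*with an absolute implied constant.*

**Corollary 4.6.** *For $0<\varepsilon\le\frac12$, Algorithm 1 finds $x$ with $F(x)-F^*\le\varepsilon(F(x_0)-F^*)$ using $N^{1+o(1)}\log\frac1\varepsilon$ queries in expectation.*

*Remark 4.7.* Since $(\mathbf M^{1/2})_{ii}\le\sqrt{\mathbf M_{ii}}$ and $\mathbf M\succeq\mu\mathbf I$,

$$\frac{\operatorname{tr}(\mathbf M^{1/2})}{\sqrt\mu}\le\sum_i\sqrt{\frac{\mathbf M_{ii}}\mu}\le\sqrt{\frac{d\operatorname{tr}(\mathbf M)}\mu}\le\min\Big\{\frac{\operatorname{tr}(\mathbf M)}\mu,\ d\sqrt{\frac L\mu}\Big\}.$$

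So Corollary 4.6 is never worse than the bounds of Section 1.1 by more than $N^{o(1)}$. Section 5 shows that it can be better by a power of $d$. We may also take $N=\operatorname{tr}(\mathbf W)\sqrt{L/\mu}$, to be compared with $\operatorname{tr}(\mathbf W)L/\mu$ in Corollary 4.15 of Wang et al. (2024).

The last result shows that the exponent of $N$ cannot be lowered.

**Corollary 4.8.** *Let $\lambda_1\ge\dots\ge\lambda_d\ge\mu$ be the eigenvalues of $\mathbf M$. Suppose that some maximizer $r$ of $i\mapsto i\sqrt{\lambda_i}$ satisfies $\lambda_r\le r^2\mu$. Consider a randomized method that, for $\varphi=0$ and every $f$ satisfying Assumption 2.1, reaches relative accuracy $\mu/(16L)$ with probability at least $2/3$. Its query budget is at least*

$$\frac{\operatorname{tr}(\mathbf M^{1/2})}{8192\,(1+\ln d)\sqrt\mu}.$$

## 5. An Example

Table 1 evaluates the bounds for general, not necessarily quadratic, $f$. The spectrum is $\lambda_i=\mu(d/i)^2$, and the basis is one in which $\mathbf M$ has constant diagonal. Corollary 4.8 applies to this spectrum with $r=d$.

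*Table 1. Query complexity, without the factor $\log\frac1\varepsilon$.*

| Method | Regularizer | Bound | Example |
|---|---|---|---|
| GSGD, Theorem 4.3 | none | $\operatorname{tr}(\mathbf M)/\mu$ | $d^2$ |
| Allen-Zhu et al. (2016) | none | $\sum_i\sqrt{\mathbf M_{ii}/\mu}$ | $d^{3/2}$ |
| Omiya et al. (2026) | none | $\sqrt{d\operatorname{tr}(\mathbf M)/\mu}$ | $d^{3/2}$ |
| GSGD, Theorem 4.9 | any | $dL/\mu$ | $d^3$ |
| ASVRCD, uniform sampling | any | $d\sqrt{L/\mu}$ | $d^2$ |
| **MGS** | **any** | $(\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu)^{1+o(1)}$ | $d^{1+o(1)}$ |

In this example the condition number is $d^2$. Nevertheless, MGS halves the error under any convex constraint at the query cost of $d^{o(1)}$ full gradients.

## 6. Conclusion and Future Work

We have shown that Gaussian sketching attains the square-root-trace rate, up to a subpolynomial factor, with an unknown smoothness matrix and an arbitrary convex regularizer.

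Two questions remain. First, we do not know whether the factor $N^{o(1)}$ can be made polylogarithmic. For nearly flat spectra, ASVRCD is better by this factor. Second, MGS uses much more of $\varphi$ than its proximal operator, and its constants are large. We make no claim about running time, and a practical method with the same query bound would be of interest.

## A. Several Useful Lemmas

**Lemma A.1.** *Let $h$ be a finite convex function and let $y,y'\in\operatorname{dom}h^*$. Then*

$$[h](a,y')+[h](a',y)=[h](a,y)+[h](a',y')+\langle a'-a,y'-y\rangle,\tag{9}$$

$$[h]\big(a',y+\gamma(y'-y)\big)\le(1-\gamma)\big([h](a,y)-[h](a,y')+\langle a'-a,y'-y\rangle\big)+[h](a',y').\tag{10}$$

*If $h$ is also $\mathbf C$-smooth, then*

$$[h](a,y)\ge\tfrac12\|\nabla h(a)-y\|^2_{\mathbf C^{-1}},\qquad[h](a+v,y)\le2[h](a,y)+\|v\|_{\mathbf C}^2 .\tag{11}$$

*Finally,*

$$[G_j](a+\mathbf P_jy,y)=\min_v\big\{[g](a+v,y)+\tfrac12\|v\|^2_{\mathbf P_j^{-1}}\big\}.\tag{12}$$

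*Proof.* Identity (9) follows by expanding the gaps. By convexity, the left side of (10) is at most $(1-\gamma)[h](a',y)+\gamma[h](a',y')$. Substituting for $[h](a',y)$ from (9) gives (10).

The function $[h](\cdot,y)$ is nonnegative and $\mathbf C$-smooth, so

$$0\le[h](a+v,y)\le[h](a,y)+\langle\nabla h(a)-y,v\rangle+\tfrac12\|v\|^2_{\mathbf C}.$$

Minimizing over $v$ gives the first part of (11). Young's inequality then gives the second part.

For (12), use $G_j^*=g^*+\frac12\|\cdot\|_{\mathbf P_j}^2$ and $G_j(a+\mathbf P_jy)=\min_v\{g(a+v)+\frac12\|v-\mathbf P_jy\|^2_{\mathbf P_j^{-1}}\}$, and expand the square. □

**Lemma A.2.** *Let $h$ be convex with a Lipschitz gradient, and suppose that $\operatorname{tr}(\mathbf C\nabla^2h)\le m$. For a fixed $v$, let $e=\operatorname{Sk}_j(v;\mathbf C)-v$. Then $\mathbb Ee=0$, and for all $a$ and all real $t$,*

$$h(a)\le\mathbb E\,h(a+te)\le h(a)+\frac{2mt^2}{n_j}\|v\|^2_{\mathbf C^{-1}} .$$

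*Proof.* A linear change of variables reduces the claim to $\mathbf C=\mathbf I$. Let $v\neq0$ and $n=n_j$. Write $u_i=\xi_iv/\|v\|+u_i^\perp$ with $u_i^\perp\perp v$. Then

$$e=\Big(\frac1n\sum_i\xi_i^2-1\Big)v+\frac{\|v\|}n\sum_i\xi_iu_i^\perp .$$

Hence $\mathbb Ee=0$, and Jensen's inequality gives the lower bound.

Given the $\xi_i$, the second term is a centered Gaussian with covariance at most $n^{-2}\|v\|^2\sum_i\xi_i^2\,\mathbf I$. We have $\frac{d}{dr}\mathbb Eh(a+\sqrt r\,u)=\frac12\mathbb E\operatorname{tr}\nabla^2h(a+\sqrt r\,u)\le\frac m2$. So this term raises the expectation by at most $mt^2\|v\|^2/(2n)$.

The first term has mean zero and second moment $2\|v\|^2/n$. Since $h$ is $m$-smooth, it adds at most $mt^2\|v\|^2/n$. □

The next lemma is classical in substance. See Fradelizi (1997) for (a) and Klartag & Milman (2005) for the comparison used in (c).

**Lemma A.3.** *Let $U$ be smooth and convex, with bounded first and second derivatives and $U(0)=0$. Suppose that $X$ has density proportional to $e^{-U}$ and that $\mathbb EX=0$. Then*

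- *(a) $U\ge-d$;*
- *(b) $\operatorname{Cov}(X)^{-1}\preceq\mathbb E\nabla^2U(X)$;*
- *(c) the set $\mathcal L=\{U\le d\}$ is $e^2\alpha$-balanced.*

*Proof.* Integration by parts gives

$$\mathbb E\nabla U(X)=0,\qquad\mathbb E[\nabla U(X)X^\top]=\mathbf I,\qquad\mathbb E[\nabla U(X)\nabla U(X)^\top]=\mathbb E\nabla^2U(X).$$

Thus $U(x)\ge\mathbb E[U(X)+\langle\nabla U(X),x-X\rangle]\ge U(0)-d$, which is (a). The joint covariance of $(X,\nabla U(X))$ is positive semidefinite, and its Schur complement gives (b).

For (c), let $\mathcal B$ be the star body with radial function

$$R(x)=\Big((d+1)\int_0^\infty t^de^{-U(tx)}dt\Big)^{1/(d+1)}.$$

Ball's theorem states that this body is convex whenever $e^{-U}$ is log-concave, integrable and positive at $0$ (Ball, 1988; Brazitikos et al., 2014, Section 2.5). In polar coordinates, $\int_{\mathcal B}x\,dx=\int xe^{-U(x)}dx=0$. So $\mathcal B$ is $\alpha$-balanced by Proposition 2.4.

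Let $U(x)=d$. Then $|U(tx)|\le d$ for $0\le t\le1$, and $U(tx)\ge td$ for $t\ge1$. Hence

$$e^{-d}\le R(x)^{d+1}\le e^d+\frac{(d+1)!}{d^{d+1}}\le e^{d+1}.$$

This shows that $e^{-1}\mathcal B\subseteq\mathcal L\subseteq e\mathcal B$, which gives (c). □

**Lemma A.4.** *In a normalized stage, the following statements hold.*

- *(a) Every $x\in S$ has $\|x\|^2\le12$. Also $\mathbb E\|\mathbf Q^{1/2}u\|_K\le\sqrt d$ and $\mathbb E\sigma_S(\mathbf Q^{-1/2}u)\le\omega$.*
- *(b) $-1+6(\|x\|_K-1)_+\le\psi^{(1)}(x)\le\psi^{(2)}(x)\le\psi^{(1)}(x)+\delta$ for all $x$.*
- *(c) The function $B$ is smooth, convex and coercive on $\mathbb R^d$, and $\operatorname{tr}(\mathbf Q\nabla^2B)\le720d$. For $y=\nabla B(a)$, the density proportional to $e^{(\langle y,\cdot\rangle-\psi^{(2)})/T}$ has mean $a$.*

*Proof.* (a) For $x\in K$, strong convexity gives $-1\le\psi(x/2)\le\frac12-\frac18\|x\|^2$. So $\|x\|^2\le12$ on $K$, and hence on $S$.

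The expectation of a convex function of a centered Gaussian is monotone in the covariance. Since $\mathbf Q\preceq d\mathbf\Sigma$, the second claim follows.

The vector $\mathbf Q^{-1/2}u$ has the law of $u'+(d\mathbf\Sigma)^{-1/2}u$, where $u'$ is an independent copy of $u$. Hence $\mathbb E\sigma_K(\mathbf Q^{-1/2}u)\le(4+\beta)\sqrt d$. The third claim follows from $\sigma_S\le\sigma_K+\sigma_{-K}$.

(b) The first inequality follows from $\psi\ge-1$ on $K$ and subadditivity of the gauge. The second is Jensen's inequality. For the third, note that $\psi^{(1)}(x+v)\le\psi^{(1)}(x)+6\|v\|_K$. The smoothing vector $\xi=\frac\delta{6\sqrt d}\mathbf Q^{1/2}u$ satisfies $6\,\mathbb E\|\xi\|_K\le\delta$.

(c) Gaussian integration by parts gives

$$\frac{\delta^2}{36d}\operatorname{tr}\big(\mathbf Q\nabla^2\psi^{(2)}(x)\big)=\mathbb E\langle\xi,\nabla\psi^{(1)}(x+\xi)\rangle\le6\,\mathbb E\|\xi\|_K\le\delta .$$

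So $\operatorname{tr}(\mathbf Q\nabla^2\psi^{(2)})\le720d$.

By (b), the integral in (2) is finite for $y$ near $0$, so $B$ is coercive. The set of $y$ for which it is finite is open, because integrable log-concave functions have exponential tails. For an exponential family with an open parameter set and support $\mathbb R^d$, the mean map is a diffeomorphism onto $\mathbb R^d$ (Brown, 1986, Theorem 3.6). Its inverse is $\nabla B$.

Therefore $\nabla^2B(a)=T\operatorname{Cov}(X)^{-1}$, where $X$ has the stated density. Lemma A.3(b) gives $\nabla^2B(a)\preceq\mathbb E\nabla^2\psi^{(2)}(X)$, and the trace bound follows. □

## B. Proof of Important Lemmas

### B.1. Proof of Lemma 4.1

Put $r=\nabla g(a)$, $y=\nabla B(a)$ and $b=\psi^{(2)}(a)-\langle y,a\rangle$. Define

$$U(x)=\psi^{(2)}(x)-\langle y,x\rangle-b,\qquad H(x)=\psi(x)-\langle y,x\rangle-b,\qquad\mathcal L=\{U\le\delta\}.$$

Then $K^+=\{x\in K:H(x)\le2\delta\}$. By Lemma A.4(c), Lemma A.3 applies to $U(a+\cdot)/T$. It shows that $U\ge-\delta$ and that $\mathcal L-a$ is $e^2\alpha$-balanced.

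*Step 1: bounds on $b$, $H$ and $y$.* Since $f_0$ is minimized at $0$, we have $\langle\nabla f_0(a),a\rangle\ge0$. Hence $\langle y,a\rangle\le\langle r,a\rangle\le\delta\|a\|_K$. By Lemma A.4(b),

$$b\ge-1+6(\|a\|_K-1)_+-\delta\|a\|_K\ge-1-\delta .$$

For $x\in K$ we have $\psi^{(2)}((1-\delta)x)\le(1-\delta)\psi(x)+\delta$. Together with $U((1-\delta)x)\ge-\delta$, this gives

$$(1-\delta)H(x)-\delta b\ge-2\delta .\tag{13}$$

Thus $H\ge-4\delta$ on $K$. It follows that $\langle y,x\rangle=\psi(x)-H(x)-b\le3$ on $K$. Equivalently, $\langle y,v\rangle\le3\|v\|_K$ for every $v$.

*Step 2: $\mathcal L\subseteq K^+$.* Let $x\in\mathcal L$. Write $x=(1-\delta)x'+v$, where $x'$ attains the minimum that defines $\psi^{(1)}(x)$. By Step 1 and (13),

$$\delta\ge U(x)\ge(1-\delta)H(x')-\delta b+3\|v\|_K\ge-2\delta+3\|v\|_K .$$

So $v/\delta\in K$, and $x=(1-\delta)x'+\delta(v/\delta)\in K$. Since $\psi(0)=0$ and $\psi\le1$ on $K$, convexity gives $\psi\le\|\cdot\|_K$ on $K$. Therefore

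$$\psi(x)\le(1-\delta)\psi(x')+\|v\|_K\le\psi^{(1)}(x).$$

Hence $H(x)\le U(x)\le\delta$, and $x\in K^+$. In particular, $a$ is an interior point of $K^+\subseteq K$, and $-4\delta\le H(a)\le0$.

*Step 3: balancedness.* For $x\in K$, the choice $x'=x$ gives $\psi^{(2)}(x)\le(1-\delta)\psi(x)+7\delta\le\psi(x)+8\delta$. Since $U$ is convex and $U(a)=0$,

$$K^+\subseteq\{U\le10\delta\}\subseteq a+10(\mathcal L-a).$$

So $K^+-a$ is $10e^2\alpha$-balanced, and $10e^2\alpha\le\beta$.

*Step 4: the new model.* Direct substitution gives

$$\psi_a(x)=\psi(x)-\psi(a)+\langle\nabla f_0(a),x-a\rangle=H(x)-H(a)+\langle r,x-a\rangle .$$

On $K$ we have $|\langle r,x-a\rangle|\le2\delta$. So $-6\delta\le\psi_a\le8\delta$ on $K^+$, and $8\delta\le\frac12$. Finally, $\psi_a(x^*)\le F^*-F(a)\le0$ implies $H(x^*)\le2\delta$. Hence $x^*\in K^+$. □

### B.2. Proof of Lemma 4.2

The matrices $\mathbf P_j$ commute, and the eigenvalues of $\mathbf P_{j+1}\mathbf P_j^{-1}$ lie in $[16\gamma^2,16\gamma]$. This gives the first part of (5). We also have

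$$\mathbf P_j\preceq16^j\rho^2\gamma^{2j}\mathbf I,\qquad\mathbf P_j\preceq(16\gamma)^j\rho^2\mathbf Q .$$

Put $\mathbf X=\mathbf P_j^{1/2}\nabla^2f_0\,\mathbf P_j^{1/2}$ and $\mathbf Y=\mathbf P_j^{1/2}\nabla^2B\,\mathbf P_j^{1/2}$. Then

$$\operatorname{tr}(\mathbf X^{1/2})\le(4\gamma)^j\rho N,\qquad\operatorname{tr}(\mathbf Y)\le720(16\gamma)^j\rho^2d .$$

For $j=0$ this gives $\|\mathbf X+\mathbf Y\|\le\rho^2N^2+720\rho^2d\le\kappa$, which completes (5).

The map $a\mapsto a+\mathbf P_j\nabla g(a)$ is a bi-Lipschitz bijection, and $\nabla G_j(a+\mathbf P_j\nabla g(a))=\nabla g(a)$. Differentiating shows that $\operatorname{tr}(\mathbf P_j\nabla^2G_j)=\operatorname{tr}\chi(\mathbf X+\mathbf Y)$ at corresponding points, where $\chi(t)=t/(1+t)$.

The function $\chi$ is 1-Lipschitz, and $\chi(t)\le\sqrt t$. The ordered eigenvalues of $\mathbf X+\mathbf Y$ dominate those of $\mathbf X$, and the differences sum to $\operatorname{tr}(\mathbf Y)$. Hence

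$$\operatorname{tr}\chi(\mathbf X+\mathbf Y)\le\operatorname{tr}(\mathbf X^{1/2})+\operatorname{tr}(\mathbf Y)\le m_j .$$

Next, $\phi_b$ is even, convex and 1-smooth, and its gradient lies in $\mathbf\Pi_bS$. So $\Phi_b$ is even and $0\preceq\nabla^2\Phi_b\preceq\mathbf\Pi_b$. Let $\xi=\omega^{-1}\mathbf Q^{-1/2}u$. Its components in different bands are independent. Jensen's inequality and Lemma A.4(a) therefore give $\mathbb E\sigma_S(\mathbf\Pi_b\xi)\le\mathbb E\sigma_S(\xi)\le1$. It follows that $\Phi_b(0)\le1$ and

$$\omega^{-2}\operatorname{tr}\big(\mathbf Q^{-1}\nabla^2\Phi_b(s)\big)=\mathbb E\langle\xi,\nabla\phi_b(s+\xi)\rangle\le1 .\tag{14}$$

On the bands $b\ge j$ we have $\theta_j^2\mathbf P_j^{-1}\preceq2\gamma^j\mathbf Q^{-1}$. So $\theta_j^2\operatorname{tr}(\mathbf P_j^{-1}\nabla^2\Psi_j)\le2J\gamma^j\omega^2\le m_j$, which completes (6).

For (7), put $\mathbf H=\nabla^2\Phi_j$. It suffices to show that

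$$\big\|\mathbf H^{1/2}(\mathbf I+\gamma^{j+1}\mathbf Q^{-1})\mathbf H^{1/2}\big\|\le2 .$$

If $j\le J-2$, this holds because $\gamma^{j+1}\mathbf Q^{-1}\preceq\mathbf I$ on band $j$. If $j=J-1$, it follows from (14) and $\gamma^J\omega^2\le m_J\le1$.

By Lemma A.4(a), $\Phi_b(s)\ge\phi_b(s)\ge\sigma_S(\mathbf\Pi_bs)-6$. Summing over $b$ gives $\Psi_0\ge\sigma_S-6J$.

Finally, for $x\in S$ we have $\sqrt{2/\pi}\,\|x\|_{\mathbf Q^{-1}}=\mathbb E|\langle x,\mathbf Q^{-1/2}u\rangle|\le\omega$. Since $\mathbf P_0^{-1}\preceq2\rho^{-2}\mathbf Q^{-1}$, we get $\|x\|^2_{\mathbf P_0^{-1}}\le\pi\omega^2/\rho^2\le\kappa$. □

### B.3. Proof of Lemma 4.3

We drop the index $j$ and mark the index $j+1$ by a prime. Thus $\mathbf P=\mathbf P_j$, $\mathbf P'=\mathbf P_{j+1}$, $G'=G_{j+1}$ and $\Psi=\Phi_j+\Psi'$. Write $|x|=\|x\|_{\mathbf P'^{-1}}$, $p^+=\nabla\Phi_j(s^+)$, $Y=\|v\|_{\mathbf P}^2$ and $\nu=2\gamma^{10}$. Since the bands are orthogonal,

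$$[\Psi](s,z)=[\Phi_j](s,\mathbf\Pi_jz)+[\Psi'](s,z-\mathbf\Pi_jz).$$

By (7), (11) and (5), for all $s,z',q'$,

$$[\Phi_j](s,z')\ge4|\gamma\theta(\nabla\Phi_j(s)-z')|^2,\qquad\tfrac12\|q'\|_{\mathbf D}^2\ge8|\gamma\mathbf Dq'|^2 .\tag{15}$$

*Step 1: the sketch errors.* Define $\zeta_1,\eta,\zeta_2$ by

$$\tilde a=a-\gamma\mathbf Dq+\zeta_1,\qquad s^+=s-\theta v+\eta,\qquad a^+=\tilde a+\gamma\theta(\bar z-z)-(\gamma\mathbf D+\mathbf P')v+\zeta_2 .$$

Each error has mean zero given everything that precedes it. Both $\mathbf D$ and $\gamma\mathbf D+\mathbf P'$ lie between $0$ and $\mathbf P$. So the squared norms of the three sketched vectors, as they appear in Lemma A.2, are at most

$$2\gamma^2\Upsilon,\qquad Y,\qquad Y.\tag{16}$$

We have $2m_j/n_j\le\nu$. By (5) and (6), we also have $\operatorname{tr}(\mathbf P\nabla^2G')\le\gamma^{-2}m_j$.

Put $\tilde A=a+\mathbf P'y+\zeta_1$, and let $\tilde\Upsilon$ be $\Upsilon$ with its first term replaced by $[G'](\tilde A,y)$. Lemma A.2 gives $\mathbb E\tilde\Upsilon\le(1+2\nu)\Upsilon$.

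*Step 2: the recursive call.* The gap (8) of the call, evaluated at its input, is

$$V_{\rm in}=[G']\big(\tilde A+\gamma\theta(p-\mathbf\Pi_jz)-\gamma\mathbf Dq,\ y\big)+[\Psi'](s,z-\mathbf\Pi_jz).$$

The envelope $G'$ is $\mathbf P'^{-1}$-smooth. So (11) and (15) give $V_{\rm in}\le2\tilde\Upsilon$, and $\mathbb EV_{\rm in}\le3\Upsilon$. The gap at the output is

$$V_{\rm out}=[G'](A^c,y^c)+[\Psi'](s-\theta v,z^c),\qquad A^c=\tilde A+\gamma\theta(z^c+p-z)-\gamma\mathbf Dq .$$

Contractivity gives $\mathbb EV_{\rm out}\le3\gamma^2\Upsilon$.

When (8) is expanded, the terms $\langle y',z'\rangle$ cancel. The result is a convex function of $z'$ plus a function of $y'$ that is strongly convex in the metric of its level. Since the gap is nonnegative at the midpoint of the input and the output,

$$\|y^c-y\|_{\mathbf P'}^2\le4(V_{\rm in}+V_{\rm out}).\tag{17}$$

By (5), $Y\le\frac1{16}\|y^c-y\|^2_{\mathbf P'}$. Therefore $\mathbb EY\le\frac34(1+\gamma^2)\Upsilon\le\Upsilon$, which is the second claim.

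*Step 3: the three terms of $\Upsilon^+$.* Put

$$A^+=a^++\mathbf P'y^+-\zeta_2=\tilde A+\gamma\theta(\bar z-z)-\gamma\mathbf D(q+v).$$

We apply (10) to $G'$ and to $\Psi$, and we expand $\|q+v\|^2_{\mathbf D}$. Using $[\Phi_j](s^+,p^+)=0$ and dropping some nonpositive terms, we obtain

$$\begin{aligned}
{}[G'](A^+,y^+)&\le(1-\gamma)\big([G'](\tilde A,y)+\langle\theta(\bar z-z)-\mathbf D(q+v),v\rangle\big)+[G'](A^+,y^c),\\
[\Psi](s^+,z^+)&\le(1-\gamma)\big([\Psi](s,z)-[\Phi_j](s,p^+)+\langle\eta-\theta v,\bar z-z\rangle\big)+[\Psi'](s^+,z^c),\\
\tfrac12\|q^+\|_{\mathbf D}^2&\le(1-\gamma)\big(\tfrac12\|q\|_{\mathbf D}^2-\tfrac12\|v\|_{\mathbf D}^2+\langle\mathbf D(q+v),v\rangle\big).
\end{aligned}$$

Since $A^+-A^c=\gamma\theta(p^+-p)-\gamma\mathbf Dv$, inequalities (11) and (15) give

$$[G'](A^+,y^c)\le2[G'](A^c,y^c)+\tfrac12[\Phi_j](s,p^+)+\tfrac18\|v\|_{\mathbf D}^2 .$$

The last two terms are absorbed by the negative terms above, because $1-\gamma\ge\frac12$. When we add the three inequalities, all inner products cancel except the one containing $\eta$. So the sum of their left sides is at most

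$$(1-\gamma)\tilde\Upsilon+2[G'](A^c,y^c)+[\Psi'](s^+,z^c)+(1-\gamma)\langle\eta,\bar z-z\rangle .\tag{18}$$

*Step 4: expectations.* Condition on everything before $\eta$, and put $s^c=s-\theta v$. By Lemma A.2 and (6),

$$\mathbb E[\Psi'](s^+,z^c)\le[\Psi'](s^c,z^c)+\nu Y .$$

By convexity and the same lemma,

$$\mathbb E\langle\eta,\bar z-z\rangle=\mathbb E\langle\eta,\nabla\Phi_j(s^c+\eta)\rangle\le\mathbb E\big[\Phi_j(s^c+2\eta)-\Phi_j(s^c+\eta)\big]\le4\nu Y .$$

Finally, $\Upsilon^+$ is obtained from the sum bounded in (18) by replacing $A^+$ with $A^++\zeta_2$. This adds at most $\gamma^{-2}\nu Y$ in expectation. Altogether,

$$\mathbb E\Upsilon^+\le\big(1-\gamma+6\gamma^2+(7+\gamma^{-2})\nu\big)\Upsilon\le(1-\gamma/2)\Upsilon,$$

because $\gamma\le1/32$. □

### B.4. Proof of Lemma 4.4

By (5) and (11), $[g](a,y)\le2[g](a+v,y)+\kappa\|v\|^2_{\mathbf P_i^{-1}}$ for all $v$ and all levels $i$. Combining this with (11) and (12) gives

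$$\|\nabla g(a)-y\|^2_{\mathbf P_0}\le2\kappa[g](a,y)\le4\kappa^2[G_i](a+\mathbf P_iy,y).\tag{19}$$

We now use downward induction on $j$. Let $V_{\rm in}$ and $V_{\rm out}$ be the gap (8) at the input and at the output of $\mathrm{Level}_j$.

For $j=J$, the output $y'=\nabla g(a)$ satisfies $[G_J](a+\mathbf P_Jy',y')=0$. By (6), $G_J$ is $m_J\mathbf P_J^{-1}$-smooth. So (11) and the argument for (17) give

$$V_{\rm out}\le m_J\|y-y'\|^2_{\mathbf P_J}\le4\gamma^3(V_{\rm in}+V_{\rm out}).$$

Hence $V_{\rm out}\le\gamma^2V_{\rm in}$.

Let $j<J$, and assume that $\mathrm{Level}_{j+1}$ is contractive. We keep the notation of B.3, write $G=G_j$, and index the states of the loop by $k=0,\dots,\tau$.

*Step 1: the loop converges.* By (12) and (5), $\Upsilon_0\le\gamma^{-2}V_{\rm in}$. Lemma 4.3 and the choice of $\tau$ give

$$\sum_{k<\tau}\mathbb E\Upsilon_k\le2\gamma^{-3}V_{\rm in},\qquad8\kappa^3\,\mathbb E\Upsilon_\tau\le\gamma^3V_{\rm in}.\tag{20}$$

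*Step 2: the sketch errors shift the problem.* Define

$$x_k=a_k+\mathbf Py_k-\mathbf Dq_k-\theta z_k,\qquad w_k=s_k+\theta y_k .$$

Substituting the updates shows that one pass changes $x_k$ by exactly $\zeta_1+\zeta_2$, and $w_k$ by exactly $\eta$. So $\hat\zeta=x_\tau-x_0$ and $\hat\eta=w_\tau-w_0$ are sums of martingale differences. Let

$$\begin{aligned}\mathcal V(x,w;y,z)&=[G](x+\theta z,y)+[\Psi](w-\theta y,z)\\&=G(x+\theta z)+G^*(y)-\langle x,y\rangle+\Psi(w-\theta y)+\Psi^*(z)-\langle w,z\rangle .\end{aligned}$$

The gap (8) is $\mathcal V(x_0,w_0;\cdot,\cdot)$. Put $A_0=x_0+\theta z_0$ and

$$I(t)=G(A_0+t\hat\zeta)-G(A_0)+\Psi(s_0+t\hat\eta)-\Psi(s_0).$$

We apply Lemma A.2 to one martingale difference at a time. By (6), (16), Lemma 4.3 and (20),

$$\mathbb EI(t)\le3\nu t^2\sum_{k<\tau}\mathbb E\Upsilon_k\le12\gamma^7t^2V_{\rm in}.\tag{21}$$

*Step 3: one gradient nearly solves the shifted problem.* Let $\hat y=\nabla g(a_\tau)$, $\hat z=z_\tau$ and $\hat V=\mathcal V(x_\tau,w_\tau;\hat y,\hat z)$. Since $[g](a_\tau,\hat y)=0$, identity (12) gives

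$$[G](x_\tau+\theta\hat z,\hat y)\le\tfrac12\|\mathbf P(y_\tau-\hat y)-\mathbf Dq_\tau\|^2_{\mathbf P^{-1}}\le\|y_\tau-\hat y\|_{\mathbf P}^2+\|q_\tau\|^2_{\mathbf D}.$$

By (6) and (11),

$$[\Psi](w_\tau-\theta\hat y,\hat z)\le2[\Psi](s_\tau,z_\tau)+m_j\|y_\tau-\hat y\|_{\mathbf P}^2 .$$

Now (19) with $i=j+1$ yields $\hat V\le8\kappa^3\Upsilon_\tau$. By (20), $\mathbb E\hat V\le\gamma^3V_{\rm in}$.

*Step 4: return to the original problem.* Let $\lambda=\gamma^3$, $\hat A=x_\tau+\theta\hat z$ and $\hat s=w_\tau-\theta\hat y$. Define

$$X=\langle\hat\zeta,\hat y\rangle+\langle\hat\eta,\hat z\rangle,\qquad X_0=\langle\hat\zeta,y_0\rangle+\langle\hat\eta,z_0\rangle .$$

Then $\mathbb EX_0=0$. The output satisfies

$$\begin{aligned}x_0+\theta z_{\rm out}&=(1-\lambda)\hat A+\lambda\big(A_0+(1-\tfrac1\lambda)\hat\zeta\big),\\ w_0-\theta y_{\rm out}&=(1-\lambda)\hat s+\lambda\big(s_0+(1-\tfrac1\lambda)\hat\eta\big).\end{aligned}$$

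By convexity of $G$, $G^*$, $\Psi$ and $\Psi^*$,

$$V_{\rm out}\le(1-\lambda)(\hat V+X)+\lambda\big(V_{\rm in}+I(1-\tfrac1\lambda)\big).\tag{22}$$

It remains to bound $X$, in which the noise is correlated with $(\hat y,\hat z)$. Since $[G](A_0+\hat\zeta/\lambda,\hat y)+[\Psi](s_0+\hat\eta/\lambda,\hat z)\ge0$,

$$X/\lambda\le I(\tfrac1\lambda)+[G](A_0,\hat y)+[\Psi](s_0,\hat z).$$

By (9), the sum of the last two terms is at most

$$V_{\rm in}+\hat V+\langle\hat A-A_0,\hat y-y_0\rangle+\langle\hat s-s_0,\hat z-z_0\rangle=V_{\rm in}+\hat V+X-X_0 .$$

Hence $(1-\lambda)X\le\lambda\big(I(\frac1\lambda)+V_{\rm in}+\hat V-X_0\big)$. We insert this into (22), take expectations and use (21):

$$\mathbb EV_{\rm out}\le\mathbb E\hat V+2\lambda V_{\rm in}+\frac{24\gamma^7}\lambda V_{\rm in}\le(3\gamma^3+24\gamma^4)V_{\rm in}\le\gamma^2V_{\rm in}.\qquad\square$$

## C. Proof of the Main Theorem

*Step 1: initialization.* If $\Delta'=0$, then $F-F(x_0)\ge\psi_{x_0}\ge0$, so $x_0=x^*$. Suppose that $\Delta'>0$, and let $\bar x$ minimize $\psi_{x_0}$. With $t=\mu/L$, smoothness of $f$ and convexity of $\varphi$ give

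$$F(x_0+t(\bar x-x_0))-F(x_0)\le-t\Delta'+\tfrac12(Lt^2-\mu t)\|\bar x-x_0\|^2=-t\Delta'.$$

So $\Delta'\le N^2(F(x_0)-F^*)$.

The set $K_0$ is a convex body that contains $x_0$ and $x^*$. By strong convexity, its squared diameter is at most $8\Delta'/\mu$. Moreover,

$$\psi_{c_0}(x)=\psi_{x_0}(x)-\psi_{x_0}(c_0)+\langle\nabla f(c_0)-\nabla f(x_0)-\mu(c_0-x_0),\,x-c_0\rangle .$$

Thus $|\psi_{c_0}|\le\Delta'+8(L-\mu)\Delta'/\mu\le\Delta_0$ on $K_0$. By Proposition 2.4, $(c_0,K_0,\Delta_0)$ is a localization.

By Lemma 4.1, every completed stage returns a localization with half the value of $\Delta$. This proves the stated error bound. It remains to show that each stage ends and to count its queries.

*Step 2: the stopping test.* Fix a normalized stage. Every call in step 2 of Algorithm 1 has the same gap function,

$$V(y,z)=[G_0](\rho z,y)+[\Psi_0](-\rho y,z).$$

By Lemma A.4(c), $g$ has a minimizer $a^\circ$. By Lemma 4.1, $a^\circ\in K$. Since $\Psi_0$ is even, $[\Psi_0](0,0)=0$. So Lemma 4.2 gives

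$$V(0,0)\le g(0)-g(a^\circ)\le\tfrac\kappa2\|a^\circ\|^2_{\mathbf P_0^{-1}}\le\kappa^2 .$$

We claim that the test in step 3 is passed whenever $V(y,z)\le\kappa^{-4}$. First, $g^*(y)-g^*(0)\ge\langle y,a^\circ\rangle\ge-\sigma_S(y)$. Since $V(0,z)\ge0$,

$$1\ge V(y,z)-V(0,z)\ge g^*(y)-g^*(0)+\Psi_0(-\rho y)-\Psi_0(0)\ge(\rho-1)\sigma_S(y)-7J .$$

Because $\rho\ge720J$, this gives $\sigma_S(y)\le\delta/2$. Second, for $a=\rho z-\mathbf P_0y$, Lemma 4.2 and (19) give

$$\sigma_S(\nabla g(a)-y)\le\sqrt\kappa\,\|\nabla g(a)-y\|_{\mathbf P_0}\le2\kappa^{3/2}\sqrt{V(y,z)}\le2\kappa^{-1/2}\le\delta/2 .$$

This proves the claim.

By Lemma 4.4 and Markov's inequality, the stage needs more than $R$ calls with probability at most $\kappa^6\gamma^{2R}$. So it ends almost surely, after $\mathcal O(\ln\kappa)=\mathcal O(\ell)$ calls in expectation.

*Step 3: the cost of one call.* Each recursive call adds one gradient point to the implicit vectors of its caller. There are at most $J$ active loops, each with at most $\tau$ passes. Hence every implicit vector involves at most $J\tau$ points.

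During one call of $\mathrm{Level}_0$, level $j<J$ makes $\tau^{j+1}$ passes, with three sketches in each. Since $m_j>\gamma^3$, we have $n_j\le2m_j\gamma^{-10}$. The number of queries is therefore at most

$$\sum_{j<J}\tau^{j+1}\cdot3n_j\cdot J\tau\le6J^2\tau^2\gamma^{-10}\,m_0\,(16\gamma\tau)^J .$$

Here $\gamma\tau=\mathcal O(\ell)$, $m_0=N\ell^{\mathcal O(1)}$, $\gamma^{-1}=e^{\sqrt{\ell\ln\ell}}$ and $J=\mathcal O(\sqrt{\ell/\ln\ell})$. The bound is thus $N\exp(\mathcal O(\sqrt{\ell\ln\ell}))$. Algorithm 1 adds $\mathcal O(d)=\mathcal O(N)$ queries per call. Together with Step 2, this proves Theorem 4.5. □

## D. Proof of Main Corollaries

### D.1. Proof of Corollary 4.6

By Theorem 4.5, it suffices to run $\lceil\log_2(8N^4/\varepsilon)\rceil=\mathcal O(\ln N\cdot\log\frac1\varepsilon)$ stages. Each stage costs $N^{1+o(1)}$ queries in expectation. □

### D.2. Proof of Corollary 4.8

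We use Corollary 2.4 of Dorn et al. (2026). It concerns $\mu$-strongly convex, $L'$-smooth quadratics on $\mathbb R^r$ whose minimizer has norm at most $R$. For $0<\epsilon\le L'R^2/32$, it states that a randomized method reaching error $\epsilon$ with probability $2/3$ on this class needs at least

$$\frac r{4096}\min\Big\{r,\ \sqrt{L'/\mu},\ \sqrt{L'R^2/\epsilon}\Big\}$$

function values. For $L'=\lambda_r$ and $\epsilon=\mu R^2/32$, this equals $r\sqrt{\lambda_r/\mu}/4096$.

Place such a quadratic on the span of the top $r$ eigenvectors of $\mathbf M$, and add $\frac\mu2\|\cdot\|^2$ on the orthogonal complement. The resulting $f$ satisfies Assumption 2.1, and $f(0)-\min f\le LR^2/2$. From $x_0=0$, relative accuracy $\mu/(16L)$ therefore gives error at most $\epsilon$.

A directional derivative of a quadratic is determined by two function values. So the method needs at least $r\sqrt{\lambda_r/\mu}/8192$ queries. Finally, the choice of $r$ gives

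$$\operatorname{tr}(\mathbf M^{1/2})=\sum_{i=1}^d\frac{i\sqrt{\lambda_i}}i\le(1+\ln d)\,r\sqrt{\lambda_r}.\qquad\square$$
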